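# Stable matching under entry of fixed size: arbitrary responses, a sharp group size, and a doubly exponential census

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ groups of $t$ proposers wait outside a marriage market with strict preferences, admit exactly $\ell$ of the groups, and record which of $m$ designated receivers are matched. If $t\ge m$, every map from $\ell$-sets of groups to $h$-sets of designated receivers arises in this way. The market has lists of length at most three and may be exponentially large. For every $m\ge2$ the statement fails when $t<m$. Thus entrants who come in pairs realise every uniform hypergraph, while the graphs realised by single entrants are exactly those with no induced four-vertex path. Three consequences follow. With auxiliary agents allowed, every antimatroid on $n$ elements is the family of outcomes of a market with $6n^2$ optional proposers. The smallest market reproducing the response of one receiver to $k$ optional proposers has size $2^{\Theta(k)}$ in the worst case. Finally, a single copy of any Boolean function of $n$ variables has a catalytic comparator circuit with $4n$ literal inputs, where catalysts are not counted.

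## 1. Introduction

When a proposer joins a marriage market, every matched receiver stays matched and at most one more becomes matched. These rules compare a set of newcomers with a larger set. This paper asks what rules govern different sets of the same size.

If the newcomers arrive in large enough groups, anything can happen. Call the optional proposers *entrants* and the receivers under observation *exits*. Divide the entrants into $n$ groups of size $t$. The members of a group arrive together but are otherwise ordinary separate agents. For each choice of $\ell$ groups, prescribe arbitrarily which $h$ of the $m$ exits are to be matched. If $t\ge m$, one fixed market meets all these prescriptions, in every stable matching (Theorem 6). The group size does not depend on $n$ or $\ell$, although the number of prescriptions can be exponential in $n$.

The bound is exact. For every $m\ge2$ and $t<m$ some prescription is met by no market of any size, already with $\ell=2$ (Theorem 7). The contrast is clearest with one exit. Entrants in pairs can make it respond to any family of $\ell$-sets (Corollary 6.1). Single entrants cannot make it respond, among the pairs from $\{1,2,3,4\}$, to exactly $12$, $23$ and $34$ (Corollary 7.1).

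The construction also gives a representation theorem in which all sets of entrants are allowed. Every antimatroid on $n$ elements is the family of sets of matched exits of a market with $6n^2$ entrants (Theorem 8). The earlier representation [2] uses one entrant for each non-empty feasible set. The price of the reduction is a large number of permanently present agents.

The last consequence is a count. One exit has $2^{2^{\Theta(k)}}$ possible responses to $k$ entrants. Each of them is produced by a market of size $2^{O(k)}$, and some require size $2^{\Omega(k)}$ (Theorem 9).

*Related work.* Stable matchings exist [3], and all stable matchings of a market match the same agents [4,5]. The resulting map from entrants to matched receivers was studied by Kawase and Yamaguchi [2], who characterised its possible images as the antimatroids. Theorems 6 and 7 concern the map itself. Their shape is that of Debreu's theorem [6] that aggregate excess demand is essentially arbitrary once there are as many consumers as goods, but the proofs are unrelated. The classical universality theorem for stable matching is Blair's [7], which concerns the lattice of a single instance.

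The correspondence between markets and networks of comparators is due to Mayr and Subramanian [8,9]; see also [10]. Razborov [11] proved that submodular complexity measures are $O(n)$. Robere and Zuiddam [12] deduced that comparator circuits compute any Boolean function with $O(n)$ inputs per copy when many copies are computed together. They also introduced catalytic circuits, by analogy with catalytic space [13]. The idea of borrowing a signal and returning it, on which Section 3 rests, comes from that work. Corollary 6.3 gives the linear bound for a single copy, which to my knowledge is new. Submodular functions serve as invariants of comparator circuits in [14], and Section 5 applies that method to networks with cycles.

*Relation to Ishida's paper.* The starting point is [1], which factors an instance into blocks that exchange no proposals and shows that instances admitting such a factorisation are vanishingly rare. A more widely applicable reduction would cut out a part that at most $k$ proposers can enter, and replace it by a small part with the same response. Theorem 9 determines the worst-case size of such a replacement up to a constant in the exponent. Corollary 6.2 restates universality for the balanced complete instances of [1]. The five open problems listed there are not addressed.

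*Recent work in other directions.* Gonczarowski and Thomas [15] measure how much information is needed to describe the effect of one applicant's report. En and Faenza [16] realise all finite lattices in markets with more general choice functions. For maximum matching, Assadi, Khanna, Li and Tannen [17] summarise a graph with $k$ terminals by a randomised sketch of $O(k^2)$ words.

*How the statements are labelled.* PROVED marks a statement proved here at every size. RECALLED marks known material, which is proved again in the form needed. Nothing depends on computation.

*Organisation.* Section 2 translates between markets and networks. Section 3 constructs a switch between networks, and Section 4 derives universality from it. Section 5 shows that smaller groups fail. Section 6 represents antimatroids, Section 7 gives the census, and Section 8 lists open problems.

## 2. Preliminaries: markets and networks

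### Markets and responses

Write $[n]=\{1,\dots,n\}$, identify sets with their indicator vectors, and let $|x|$ be the number of ones in $x$. For $X\subseteq[n]$, the vector $X^{(t)}\in\{0,1\}^{nt}$ repeats each coordinate $t$ times. A condition in square brackets denotes its truth value.

A *market* consists of finitely many proposers and receivers, a set of mutually acceptable pairs, and for each agent a strict order on its acceptable partners. Every agent prefers any acceptable partner to being unmatched. A matching of acceptable pairs is *stable* if there is no acceptable pair whose members both prefer each other to their present situation. The *size* of a market is the number of agents plus the number of acceptable pairs.

In a market $M$, some $k$ numbered proposers are *entrants*, the other proposers are *incumbents*, and some $m$ numbered receivers are *exits*. For $x\in\{0,1\}^k$, delete the entrants outside $x$ and let $\Phi_M(x)\in\{0,1\}^m$ record the exits matched in a stable matching of what remains. This does not depend on the stable matching [4,5]. The map $\Phi_M$ is the *response* of $M$.

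### Networks

A *network* is a finite directed multigraph, with cycles and loops allowed. Its arcs are called *wires*, and its nodes are of three kinds.

- A *gate* has two incoming wires and two outgoing wires, marked OR and AND.
- A *source* has just one wire, outgoing. It is one of $k$ numbered *inputs*, or a constant $0$ or $1$.
- A *sink* has just one wire, incoming. It is one of $m$ numbered *outputs*, or a *dump*.

A *solution* for $x\in\{0,1\}^k$ assigns $0$ or $1$ to each wire. The inputs carry $x$, the constants carry their values, and each gate emits the OR and the AND of what it receives.

Every wire has one head and one tail. Hence, for any real weights on the wires,

$$\sum_{\text{sinks}}\text{weight}-\sum_{\text{sources}}\text{weight}=\sum_{\text{gates}}(\text{outgoing weight}-\text{incoming weight}).\tag{1}$$

### Lemma 1 (the sinks are determined) [RECALLED; cf. 8,9]

*A network has equally many sources and sinks. It has a solution for every $x$, and in every solution the sinks and the sources have the same total. All solutions for $x$ agree at every sink, and the sink values are non-decreasing in $x$.*

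**Proof.** Unit weights in (1) give the first claim. Start from the zero assignment and repeatedly recompute all wires from their tails. This operation is monotone in the assignment and in $x$. It therefore reaches a least solution, which is non-decreasing in $x$. A gate preserves the number of ones, so (1) gives equality of the totals. Any solution dominates the least one and has the same sink total, so the two agree at every sink. QED

A network thus has a well-defined *response*, the vector of its outputs. To determine the response it suffices to exhibit any one solution.

Two operations will be used repeatedly. To *splice* a sink to a source, delete both and fuse their wires, discarding the wire if it is the same one. A solution that gives the two wires equal values remains a solution.

A list of wires can also be *sorted* by gates, for example by insertion sort. If their total is $G$, this produces separate wires carrying the thresholds $[G\ge j]$. Thresholds outside the range are supplied by constants. In every construction, unused wires go to dumps.

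### Lemma 2 (markets and networks have the same responses) [RECALLED; cf. 8,9,10]

*(a) The response of any market is the response of a network.*

*(b) The response of a network with $g$ gates, $k$ inputs and $m$ outputs is the response of a market of size $O(g+k+m)$ with lists of length at most three. In this market each exit has one acceptable partner. Each entrant also has one acceptable partner, which ranks it first.*

**Proof.** (a) For each agent $v$ create wires $w(v,i)$, where $i$ runs from $0$ to the length of its list. For a proposer, the first wire leaves an input if it is an entrant and a constant $1$ otherwise, and the last wire enters a dump. For a receiver, the first wire leaves a constant $0$, and the last wire enters an output if it is an exit and a dump otherwise.

Whenever $r$ is the $i$-th choice of $p$ and $p$ is the $j$-th choice of $r$, create a gate. Its incoming wires are $w(p,i-1)$ and $w(r,j-1)$, its AND wire is $w(p,i)$, and its OR wire is $w(r,j)$.

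Take a stable matching for $x$. Put $w(p,i)=1$ exactly when $p$ is present and is not matched to one of its first $i$ choices. Put $w(r,j)=1$ exactly when $r$ is matched to one of its first $j$ choices.

If $p$ and $r$ are matched together, their gate receives $1$ and $0$, and emits AND value $0$ and OR value $1$, as required. Otherwise $w(p,i)=w(p,i-1)$ and $w(r,j)=w(r,j-1)$. The gate condition is then $w(p,i-1)\le w(r,j-1)$, which says that $(p,r)$ does not block. So the assignment is a solution, and its outputs record the matched exits.

(b) Delete every wire that runs from a constant to a dump, together with its ends. At most $4g+k+m$ wires remain. Remove each loop by passing it through a new gate that takes its OR with a constant $0$.

For each wire $w$ create an incumbent $p_w$ and a receiver $r_w$, with $r_w$ first on the list of $p_w$ and $p_w$ last on the list of $r_w$. Complete the market as follows.

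- If $w$ leaves an input, add an entrant whose only acceptable partner is $r_w$. If $w$ leaves a constant $1$, add such a proposer as an incumbent.
- If $w$ enters an output, add an exit whose only acceptable partner is $p_w$.
- For a gate with incoming wires $a,b$, OR wire $c$ and AND wire $d$, use the lists

$$p_a: r_a\,r_c\,r_d,\qquad p_b: r_b\,r_c\,r_d,\qquad r_c: p_a\,p_b\,p_c,\qquad r_d: p_a\,p_b\,p_d.$$

In a stable matching every $r_w$ is matched, since it is the first choice of $p_w$. Give $w$ the value $1$ exactly when the partner of $r_w$ is not $p_w$. The sources then have the right values, and an exit is matched exactly when its wire has value $1$.

At a gate, let $Z$ consist of those of $p_a,p_b$ whose wires have value $1$. Only members of $Z$ can displace $p_c$ or $p_d$. If $Z$ is non-empty, one of its members holds $r_c$, since otherwise any member would block with $r_c$. If $|Z|=2$, the other member holds $r_d$ for the same reason. So $c$ has value $[|Z|\ge1]$ and $d$ has value $[|Z|=2]$, and the assignment is a solution. QED

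### Clean computation

Let $D\subseteq\{0,1\}^k$ be non-empty. A map $F:D\to\{0,1\}^m$ has *excess* $\delta$ if $|F(z)|-|z|=\delta$ for every $z\in D$. A network computes $F$ *cleanly* if its response agrees with $F$ on $D$ and each dump has a constant value on $D$. Its dumps are then *0-dumps* and *1-dumps*. For $b\in\{0,1\}$, let $\sigma_b$ be the number of constant sources of value $b$, and let $\tau_b$ be the number of $b$-dumps.

### Lemma 3 (the balance of constants) [PROVED]

*Let $F$ have excess $\delta$. A network whose response agrees with $F$ on $D$ becomes clean when its dump wires are sorted. Every network computing $F$ cleanly satisfies*

$$\sigma_1-\tau_1=\delta,\qquad \sigma_0-\tau_0=m-k-\delta.\tag{2}$$

**Proof.** By Lemma 1 the dumps have total $\sigma_1-\delta$ throughout $D$. So each sorted dump is constant on $D$, and a clean network has $\tau_1=\sigma_1-\delta$. Counting sources and sinks gives $k+\sigma_0+\sigma_1=m+\tau_0+\tau_1$, which yields the second equation. QED

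## 3. The switch, and selection among markets

Choosing between two networks appears to require one copy of the control bit for every wire that is redirected. Gates can neither copy nor negate a bit. The construction below borrows as many copies of the negated bit as it needs, and finds exactly that many copies among its own dumps. Only the outputs have to be paid for.

### Theorem 4 (the switch) [PROVED]

*For $b=0,1$, let $N_b$ be a network with $g_b$ gates that cleanly computes $F_b:D_b\to\{0,1\}^m$, where $D_b\subseteq\{0,1\}^k$. Suppose that $F_0$ has excess $\delta$ and $F_1$ has excess $\delta+m$. Then the map*

$$(\underbrace{s,\dots,s}_{m},\,z)\longmapsto F_s(z)\qquad(s\in\{0,1\},\ z\in D_s)$$

*has excess $\delta$ and is computed cleanly with $g_0+g_1+k+2m$ gates.*

**Proof.** The claim about the excess is immediate. Put $\bar s=1-s$. For the moment allow additional *borrowed* sources that carry $\bar s$, and assemble a network in three steps.

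1. For each $i\in[k]$, feed $z_i$ and a borrowed source into a new gate. Its AND wire replaces input $i$ of $N_0$, and its OR wire replaces input $i$ of $N_1$.
2. Replace every constant $1$ of $N_0$, and every constant $0$ of $N_1$, by a borrowed source.
3. For each $j\in[m]$, feed output $j$ of $N_1$ and the $j$-th copy of $s$ into a new gate, and dump its OR wire. Feed its AND wire and output $j$ of $N_0$ into a second new gate. Dump the AND wire of the second gate, and make its OR wire the new output $j$.

Suppose $s=0$ and $z\in D_0$. Then $N_0$ receives $z$ and its original constants, and we give it a solution for $z$. Every source of $N_1$ now carries $1$, and we give all wires of $N_1$ the value $1$.

Suppose $s=1$ and $z\in D_1$. Then $N_1$ receives $z$ and its original constants, and we give it a solution for $z$. Every source of $N_0$ now carries $0$, and we give all wires of $N_0$ the value $0$.

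Both assignments satisfy the gates of $N_0$ and $N_1$, and extend through the gates of step 3. Table 1 lists the resulting values.

**Table 1. The two positions of the switch.**

| wire | $s=0$ | $s=1$ |
|---|---|---|
| output $j$ of $N_0$ | $F_0(z)_j$ | $0$ |
| output $j$ of $N_1$ | $1$ | $F_1(z)_j$ |
| new output $j$ | $F_0(z)_j$ | $F_1(z)_j$ |
| 0-dumps of $N_0$, and AND wires dumped in step 3 | $0$ | $0$ |
| 1-dumps of $N_1$, and OR wires dumped in step 3 | $1$ | $1$ |
| 1-dumps of $N_0$, and 0-dumps of $N_1$ | $1$ | $0$ |

The dumps in the last row carry $\bar s$. There are $\tau_1(N_0)+\tau_0(N_1)$ of them, and there are $k+\sigma_1(N_0)+\sigma_0(N_1)$ borrowed sources. By (2), the second number minus the first is

$$k+\delta+\bigl(m-k-(\delta+m)\bigr)=0.$$

Splice these dumps to the borrowed sources by any bijection. The result is an ordinary network, and the assignments above remain solutions of it. By Lemma 1 they determine its sinks. Its outputs are correct, and its remaining dumps are constant on the stated domain. QED

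The final network has cycles, and it may have other solutions in which the spliced wires do not carry $\bar s$. Lemma 1 guarantees that those solutions have the same outputs.

The cost of the switch in new inputs does not depend on $k$, so it can be iterated.

### Theorem 5 (selection) [PROVED]

*Let $\Omega$ be a non-empty family of $\ell$-subsets of $[n]$. For each $X\in\Omega$, let a network with $g_X$ gates cleanly compute $F_X:D_X\to\{0,1\}^m$, where $D_X\subseteq\{0,1\}^k$. Suppose that all the $F_X$ have the same excess $\delta$. Then the map*

$$(X^{(m)},z)\longmapsto F_X(z)\qquad(X\in\Omega,\ z\in D_X)$$

*is computed cleanly with at most $\sum_X g_X+(|\Omega|-1)(k+m(n+1))$ gates.*

**Proof.** Use induction on $n$. For $n=0$ the only set is the empty one, and its network will do. For $n\ge1$ put

$$\Omega_0=\{X\in\Omega:n\notin X\},\qquad \Omega_1=\{X\setminus\{n\}:X\in\Omega,\ n\in X\},$$

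each set keeping its map. If one family is empty, take the inductive network for the other, and send the $m$ inputs of coordinate $n$ to dumps. These inputs are constant on the domain.

Otherwise induction gives two clean networks, each with $k+m(n-1)$ inputs. Their maps have excesses $\delta-m\ell$ and $\delta-m(\ell-1)$, so Theorem 4 applies with $s=[n\in X]$. It adds $k+m(n-1)+2m=k+m(n+1)$ gates, and the bound follows. QED

With larger groups, no hypothesis on the objects being selected is needed.

### Corollary 5.1 (selection among arbitrary markets) [PROVED]

*Let $\Omega$ be as above, and for each $X\in\Omega$ let $M_X$ be any market with $k$ entrants and $m$ exits. There is a market $M$ with $\Phi_M(X^{(k+2m)},z)=\Phi_{M_X}(z)$ for all $X\in\Omega$ and $z\in\{0,1\}^k$.*

**Proof.** Turn $M_X$ into a network, and let $G$ be the total of its dumps. By Lemma 1,

$$G-\sigma_1+m=m+|z|-|\Phi_{M_X}(z)|\in\{0,\dots,k+m\}.$$

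Sort the dumps and add the thresholds $[G\ge\sigma_1-m+j]$, for $j\in[k+m]$, as further outputs. The enlarged response has $k+2m$ outputs and excess $m$, whatever $X$ is. Apply Lemma 3 and Theorem 5, dump the added outputs, and apply Lemma 2(b). QED

## 4. One market, any response of fixed size

### Theorem 6 (universality) [PROVED]

*Let $n,m\ge1$, let $\Omega$ be a non-empty family of $\ell$-subsets of $[n]$, and let $F$ be any map from $\Omega$ to the $h$-subsets of $[m]$. There is a market $M$ with $n$ groups of $m$ entrants and with $m$ exits such that*

$$\Phi_M(X^{(m)})=F(X)\qquad\text{for every }X\in\Omega.$$

*Its lists have length at most three, and its size is $O(mn|\Omega|)$.*

**Proof.** For each $X$ take the network with no inputs, gates or dumps whose outputs are wired to the constants $F(X)$. It is clean, with excess $h$. Theorem 5 gives a clean network for $X^{(m)}\mapsto F(X)$ with at most $m(n+1)(|\Omega|-1)$ gates. Apply Lemma 2(b). QED

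Any group size $t>m$ also works, by giving the extra entrants empty lists.

### Corollary 6.1 (pairs realise every uniform hypergraph) [PROVED]

*For any family $T$ of $\ell$-subsets of $[n]$, where $0\le\ell\le n$, there is a market with $n$ pairs of entrants and one exit such that, for every $X\subseteq[n]$,*

$$\Phi_M(X^{(2)})=1\iff |X|>\ell\ \text{ or }\ X\in T.$$

**Proof.** Take the network from Theorem 6 for the map on all $\ell$-sets that equals $(1,0)$ on $T$ and $(0,1)$ elsewhere. For an arbitrary $X$, let $y$ be its first output. The other sinks have total $G=\sigma_1+2|X|-y$. Sort them and output

$$\bigl(y\wedge[G\ge\sigma_1+2\ell-1]\bigr)\vee[G\ge\sigma_1+2\ell+1].$$

This equals $0$, $y$ or $1$ according as $|X|$ is less than, equal to or greater than $\ell$. Apply Lemma 2(b). QED

Universality persists when all agents are present and all lists are complete.

### Corollary 6.2 (balanced complete instances) [PROVED]

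*For every $f:\{0,1\}^n\to\{0,1\}$ there is a balanced instance $I$ with strict complete preferences, containing $n$ disjoint pairs of proposers, a proposer $p$ and a receiver $e$, with the following property. Obtain $I_x$ from $I$ by transposing the first two choices of both members of pair $i$, for each $i$ with $x_i=1$. Then $(p,e)$ belongs to every stable matching of $I_x$ if $f(x)=1$, and to none if $f(x)=0$.*

**Proof.** Encode $x$ by the $n$-subset $\{(i,x_i):i\in[n]\}$ of $[n]\times\{0,1\}$, and apply Theorem 6 to $F=(f,1-f)$. Let $e$ be the first exit and $p$ its acceptable partner.

The entrants are indexed by triples $(i,b,j)$ with $j\in\{1,2\}$. Each has one acceptable receiver $r(i,b,j)$, which ranks it first. Merge entrants $(i,0,j)$ and $(i,1,j)$ into one proposer with list $r(i,0,j)\,r(i,1,j)$.

After the transpositions, this proposer and $r(i,x_i,j)$ rank each other first, so they are matched in every stable matching. Removing the proposer's second choice preserves stability. Hence every stable matching is also stable in the original market with the encoding of $x$ admitted, and it contains $(p,e)$ exactly when $f(x)=1$.

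Finally, add agents with empty lists to balance the two sides, and append all missing partners to each list in a fixed order. A stable matching of the completed instance, restricted to the previously acceptable pairs, is stable for the shorter lists. QED

A *comparator circuit* is an acyclic network. In the catalytic model of [12], a circuit may borrow wires carrying arbitrary functions of the input, provided that it returns wires carrying the same functions. The borrowed wires are not counted.

### Corollary 6.3 (linear catalytic circuits for a single copy) [PROVED]

*For every Boolean function $f$ of $n\ge1$ variables there are a finite multiset $K$ of Boolean functions and a comparator circuit without constants, as follows. Its sources carry $K$ and two copies of each of the $2n$ literals. Its sinks carry $K$, one further copy of $f$, and discarded values.*

**Proof.** With the encoding above, the proof of Theorem 6 gives a clean network with $4n$ inputs, two outputs and excess $1-2n$. By (2),

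$$\sigma_1-\tau_1=\sigma_0-\tau_0=1-2n<0.$$

So every constant can be spliced to its own dump of the same value. Choose a solution for each $x$, so that every wire carries a Boolean function of $x$. Now cut every wire that runs from a gate to a gate, and let $K$ be the multiset of functions on the cut wires. The result is acyclic, and it both receives and returns $K$. QED

Without catalysts, almost every $f$ needs $2^{\Omega(n)}$ sources. This follows by counting from the theorem of Gál and Robere [18] that a comparator circuit with $q$ sources has an equivalent one with the same sources and at most $\binom q2$ gates.

## 5. Smaller groups fail, and how often

### Theorem 7 (the group size is sharp) [PROVED]

*Let $n\ge3$, and let $F$ map the edges of the complete graph on $[n]$ to $h$-subsets of $[m]$. Suppose that for every $j\in[m]$ the edges $X$ with $j\notin F(X)$ form a connected spanning subgraph. If a market with groups of size $t\ge1$ satisfies $\Phi_M(X^{(t)})=F(X)$ for every edge $X$, then $t>h$.*

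*For every $m\ge2$ such a map exists with $n=2m$ and $h=m-1$. Hence the group size $m$ in Theorem 6 cannot be reduced.*

**Proof.** By Lemmas 2 and 3, some network cleanly computes $X^{(t)}\mapsto F(X)$. The excess is $h-2t$, so $\tau_1-\sigma_1=2t-h$.

Let $E$ be the edge set, and choose a solution for each $X\in E$. Label each wire by the set of edges for which it has value $1$. A gate turns labels $A,B$ into $A\cup B$ and $A\cap B$.

For $Y\subseteq E$, let $c(Y)$ be one less than the number of components of $([n],E\setminus Y)$. Then $c(Y)=n-1-\operatorname{rk}(E\setminus Y)$, where $\operatorname{rk}$ is the rank function of the graphic matroid. Rank is submodular, so

$$c(A\cup B)+c(A\cap B)\ge c(A)+c(B).$$

By (1), the total of $c$ over the sinks is at least its total over the sources.

An input in group $i$ is labelled by the edges at $i$, and has $c=1$. Output $j$ has $c=0$, by the connectivity hypothesis. Also $c(\emptyset)=0$ and $c(E)=n-1$. Therefore $tn+\sigma_1(n-1)\le\tau_1(n-1)$, that is,

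$$tn\le(2t-h)(n-1).$$

If $t\le h$, the right side is at most $t(n-1)$, a contradiction.

For the example take vertices $u_1,v_1,\dots,u_m,v_m$. Give $u_jv_j$ colour $j$. For $i<j$, give $u_iu_j$ and $v_iv_j$ colour $i$, and give $u_iv_j$ and $v_iu_j$ colour $j$. In colour $j$, every other vertex is joined to $u_j$ or to $v_j$, so each colour class is connected and spanning. Let $F(X)$ consist of all colours except that of $X$. QED

The failure is typical. For fixed $m\ge2$, every class of a uniformly random $m$-colouring of the edges is connected and spanning with probability tending to one as $n$ grows. So almost every map from pairs to $(m-1)$-sets needs groups of size $m$.

For one exit and pairs of single entrants, this obstruction is the only one.

### Corollary 7.1 (the graphs realised by single entrants) [PROVED]

*Let $H$ be a graph on $[n]$. There is a market with $n$ entrants and one exit such that $\Phi_M(X)=[X\text{ is an edge of }H]$ for all two-element sets $X$ if and only if $H$ has no induced path on four vertices.*

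**Proof.** Suppose $H$ contains such a path and is realised. Keep all other entrants absent and pass to a network with output $y$. On two-element inputs its dumps have total $G=\sigma_1+2-y$. Sorting them supplies a second output $[G\ge\sigma_1+2]=1-y$. The four-vertex path and its complement are both connected, so Lemma 2(b) and Theorem 7 with $t=h=1$ give a contradiction.

Conversely, a graph on at least two vertices with no such induced path is the disjoint union or the complete join of two smaller graphs of the same kind [19]. Build by induction a circuit with two outputs: $\alpha$, saying that $X$ meets the vertex set, and $\beta$, saying that $X$ contains an edge. For one vertex these are its input and $0$. Given circuits for the two parts, one gate yields both $\alpha=\alpha_1\vee\alpha_2$ and $\alpha_1\wedge\alpha_2$. Take $\beta=\beta_1\vee\beta_2$ for a union, and $\beta=\beta_1\vee\beta_2\vee(\alpha_1\wedge\alpha_2)$ for a join. Keep the final $\beta$ as the only output and apply Lemma 2(b). QED

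## 6. Every antimatroid from few entrants

An *antimatroid* is a family $\mathcal F$ of *feasible* subsets of a finite set $V$ that contains the empty set, is closed under union, and in which every non-empty member stays feasible after the removal of some element. To represent one, the response must be controlled on all sets of entrants, including those that split a group.

### Theorem 8 (representation with quadratically many entrants) [PROVED]

*For every antimatroid $\mathcal F$ on an $n$-element set $V$, where $n\ge1$, there is a market with exit set $V$ and $6n^2$ entrants such that*

$$\{\Phi_M(x):x\in\{0,1\}^{6n^2}\}=\mathcal F.$$

*The market also has incumbents and receivers that are not exits.*

**Proof.** Elements in no feasible set can be exits with empty lists, and surplus entrants can have empty lists too. So assume $V\in\mathcal F$.

Call an ordering of $V$ feasible if all its prefixes are feasible. Every $A\in\mathcal F$ is a prefix of a feasible ordering. Indeed, repeated removal orders $A$ with feasible prefixes, and likewise orders $V$. Append the elements of $V\setminus A$ in the latter order and use union closure.

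Since $\binom{2n}{n}\ge2^n$, we can assign a feasible ordering $\pi_X$ to each $n$-subset $X$ of $[2n]$ so that every feasible set is a prefix of some $\pi_X$. The network that wires input $j$ directly to output $\pi_X(j)$ is clean on $\{0,1\}^n$, with excess $0$. Theorem 5 therefore gives a network $W$ with

$$W(X^{(n)},z)=\{\pi_X(j):z_j=1\}.\tag{3}$$

Now take $2n$ groups of $3n$ inputs, and sort each group. For $j\in[3n]$, let $X_j$ be the set of groups that contain at least $j$ ones. Each $X_j$ is carried by its own $2n$ wires, and $X_1\supseteq\dots\supseteq X_{3n}$. Use these sets as follows.

- For $j\in[n]$, sort the wires of $X_j$ to obtain $u_j=[|X_j|>n]$.
- Feed $X_{n+1},\dots,X_{2n}$ to $W$ in place of the $n$ copies of $X$.
- For $j\in[n]$, sort the wires of $X_{2n+j}$ to obtain $z_j=[|X_{2n+j}|\ge n]$, and feed $z$ to $W$.

Both $u$ and $z$ are non-increasing sequences. Fix a feasible ordering $\pi$ and put $U=\{\pi(j):u_j=1\}$, which is feasible. With $n$ more gates, output the union of $U$ and the response of $W$.

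This output is always feasible. There are three cases.

1. If $u_n=1$, the output is $V$.
2. If $u_n=0$ and $z_1=1$, then $n\ge|X_n|\ge|X_{2n+1}|\ge n$. So $X_{n+1},\dots,X_{2n}$ all equal one $n$-set $X$. By (3), $W$ returns a prefix of $\pi_X$, and its union with $U$ is feasible.
3. If $u_n=0$ and $z_1=0$, then $z=0$ and $X_n$ lies in some $n$-set $X$. The input of $W$ is coordinatewise at most $(X^{(n)},0)$. By (3) and monotonicity $W$ returns the empty set, and the output is $U$.

Conversely, let $A$ be the prefix of length $j$ of $\pi_X$, where $0\le j\le n$. Put $2n+j$ ones in each group of $X$ and none in the other groups. Then $u=0$, the middle sets all equal $X$, and $z$ has exactly $j$ ones. The output is $A$. Lemma 2(b) finishes the proof. QED

**Remark 8.1 (the incumbents are needed).** If a market has only $k$ proposers, deferred acceptance takes none of them beyond its $k$-th choice. Its response on $n$ exits is therefore described by $O(k^2\log(k+n))$ bits. There are $2^{2^{n-O(\log n)}}$ antimatroids on $n$ elements [2, Proposition A.1]. Without incumbents, some of them thus require $2^{n/2-O(\log n)}$ entrants.

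## 7. The census

Let $R(k)$ be the number of distinct responses of markets with $k$ entrants and one exit. Let $S(k)$ be the least number such that each of these responses is produced by a market of size at most $S(k)$.

### Theorem 9 (the number of responses and the size of a replacement) [PROVED]

*Let $k\ge2$ and $n=\lfloor k/2\rfloor$. Then*

$$\binom{n}{\lfloor n/2\rfloor}\le\log_2R(k)\le2^k,\qquad S(k)=\Omega\bigl(2^{k/2}k^{-3/2}\bigr),\qquad S(k)=O(k4^k).$$

*More generally, every market with $k$ entrants and $m$ exits has the same response as a market of size $O(k4^k+m)$.*

**Proof.** Corollary 6.1 gives a different response for each family of $\lfloor n/2\rfloor$-subsets of $[n]$, with one idle entrant if $k$ is odd. The upper bound on $R(k)$ counts all Boolean functions.

A market of size at most $S$ is described by $O(S\log S)$ bits. Hence $S(k)\log S(k)=\Omega(2^{k/2}/\sqrt k)$, which gives the lower bound on $S(k)$.

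For the upper bound, take a network with the required response and the least possible number $g$ of gates. Choose a solution for each $x\in\{0,1\}^k$, and label each wire by the set of $x$ for which it has value $1$.

Suppose a gate has incoming labels $A\subseteq B$. Its outgoing labels are then also $A$ and $B$. Replace the gate by two sinks and two sources, and splice wires with equal labels. The chosen solutions survive, so the response is unchanged, contradicting minimality. Thus no gate has nested incoming labels.

Put $\varphi(Y)=|Y|(2^k-|Y|)$. At every gate,

$$\varphi(A)+\varphi(B)-\varphi(A\cup B)-\varphi(A\cap B)=2\,|A\setminus B|\,|B\setminus A|\ge2.$$

Each input has $\varphi=4^{k-1}$, each constant has $\varphi=0$, and each sink has $\varphi\ge0$. By (1), $2g\le k4^{k-1}$. Apply Lemma 2(b). QED

The bound on $R(k)$ applies to every form of summary. Any encoding from which the response of one exit can be recovered exactly needs $\Omega(2^{k/2}/\sqrt k)$ bits for some market, even when all lists have length at most three.

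## 8. Open problems

**A. What is the exponent of the census?** Theorem 9 places $k^{-1}\log_2\log_2R(k)$ between $1/2-o(1)$ and $1$. The lower bound loses a factor of two by pairing the entrants.

**B. How large must a replacement be?** The corresponding range for $k^{-1}\log_2S(k)$ is from $1/2-o(1)$ to $2+o(1)$. Counting alone cannot prove a lower bound above $1$.

**C. Is one proposer per bit enough in Corollary 6.2?** A closely related question is whether one copy of each literal is enough in Corollary 6.3. Theorem 7 does not decide either, because these encodings use only some of the sets of a given size.

**D. How many entrants does an antimatroid need?** When the whole ground set is feasible, Lemmas 1 and 2 show that at least $n$ are needed. Theorem 8 gives $6n^2$.

**E. What is the least universal group size for given $m$ and $h$?** For $1\le h<m$ it is at most $m$ by Theorem 6. It is at least $h+1$, by Theorem 7 applied to $h+1$ of the exits. The two bounds meet at $h=m-1$.

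## Data and code availability

No data or code were used.

## Generative AI disclosure

This paper was written by a large language model. The proofs have not been machine-checked.

## References

1. Ishida Y. Prime factorisation of stable-matching instances: uniqueness, simultaneous products, and an exact census. arXiv:2610.05617. 2026.
2. Kawase Y, Yamaguchi Y. Antimatroids induced by matchings. arXiv:1705.05510. 2017.
3. Gale D, Shapley LS. College admissions and the stability of marriage. Am Math Mon. 1962;69(1):9-15.
4. McVitie DG, Wilson LB. Stable marriage assignment for unequal sets. BIT. 1970;10(3):295-309.
5. Gale D, Sotomayor M. Some remarks on the stable matching problem. Discrete Appl Math. 1985;11:223-232.
6. Debreu G. Excess demand functions. J Math Econ. 1974;1:15-21.
7. Blair C. Every finite distributive lattice is a set of stable matchings. J Combin Theory Ser A. 1984;37(3):353-356.
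8. Mayr EW, Subramanian A. The complexity of circuit value and network stability. J Comput Syst Sci. 1992;44:302-323.
9. Subramanian A. A new approach to stable matching problems. SIAM J Comput. 1994;23:671-700.
10. Cook SA, Filmus Y, Lê DTM. The complexity of the comparator circuit value problem. arXiv:1208.2721. 2012.
11. Razborov AA. On submodular complexity measures. In: Boolean Function Complexity. London Math Soc Lecture Note Series vol. 169. Cambridge: Cambridge University Press; 1992. p. 76-83.
12. Robere R, Zuiddam J. Amortized circuit complexity, formal complexity measures, and catalytic algorithms. ECCC TR21-035. 2021.
13. Buhrman H, Cleve R, Koucký M, Loff B, Speelman F. Computing with a full memory: catalytic space. In: Proc 46th ACM Symposium on Theory of Computing; 2014.
14. Robere R, Pitassi T, Rossman B, Cook SA. Exponential lower bounds for monotone span programs. In: Proc 57th IEEE Symposium on Foundations of Computer Science; 2016.
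15. Gonczarowski YA, Thomas C. Structural complexities of matching mechanisms. arXiv:2212.08709. 2022.
16. En C, Faenza Y. All finite lattices are stable matching lattices. arXiv:2504.17916. 2025.
17. Assadi S, Khanna S, Li Y, Tannen V. Dynamic sketching for graph optimization problems with applications to cut-preserving sketches. arXiv:1510.03252. 2015.
18. Gál A, Robere R. Lower bounds for (non-monotone) comparator circuits. ECCC TR19-128. 2019.
19. Seinsche D. On a property of the class of n-colorable graphs. J Combin Theory Ser B. 1974;16:191-193.
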